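# The frequency of spurious solutions of the FastICA algorithm in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** With the "tanh" or "Gauss" nonlinearity, one-unit FastICA can be attracted to fixed points that are mixtures of several sources. We study how often this happens from a random initial iterate, as a function of the number $d$ of sources. In the first part, we prove that the probability of extracting a true source is bounded below independently of $d$. The sources may be different, skewed or multimodal; only moment and nondegeneracy bounds are assumed. For identically distributed sources we also find the limit law of the algorithm. The iterate stays spread out for about $\log_3\log d$ steps, and then jumps to a Poisson–Dirichlet vector whose law depends neither on the nonlinearity nor on the sources. In the second part, we deduce that the probability of reaching a spurious attractive fixed point is either zero in every dimension, or bounded away from $0$ and $1$ in all large dimensions. It need not converge. For a fixed symmetric log-concave source distribution, it can be below $1\%$ for infinitely many $d$ and above $99\%$ for infinitely many others.

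## 1. Introduction

Independent component analysis (ICA) recovers independent sources from their linear mixtures [1]. Its standard algorithm is FastICA [2, 3], a fixed-point iteration on the unit sphere that depends on a nonlinearity. This paper concerns the one-unit version, which extracts one source at a time.

The "kurtosis" nonlinearity is well understood. Its iterates have a closed form, and almost every initial iterate leads to a source [2, 5]. Belkin, Rademacher and Voss [6] extended this to contrasts that split into a sum of one-variable functions with a convexity property. Auddy and Yuan [7] studied the sample complexity of kurtosis methods in high dimension.

The nonlinearities preferred in practice are "tanh" and "Gauss", and their contrasts do not split. For general sources, the classical guarantee is local [3]. Spurious optima have been excluded under shape conditions on the source densities [8, 9]. Ricci, Bardone and Goldt [10] analysed the first iteration for a general nonlinearity in high dimension. Their model has a single non-Gaussian direction, so that sources do not compete.

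Wei [4] observed that "tanh" and "Gauss" can have spurious *attractive* fixed points, proved that such points survive when sources are added, and raised the question of how often spurious solutions occur. For one bimodal distribution, the simulations of [4] with "Gauss" give spurious outcomes in $22\%$, $30\%$ and $51\%$ of the trials for $d=2,3,5$. One might expect this frequency to tend to one. Each pair of sources contributes a spurious attractor, while there are only $d$ true directions, and the neighbourhoods covered by the local theory have exponentially small measure.

We show that this does not happen, and describe what happens instead.

- FastICA finds a source with probability at least $c>0$, independently of $d$, after $\log_3\log d+O(1)$ iterations (Theorem 6). To our knowledge, this is the first dimension-free guarantee from a random start for "tanh" or "Gauss" with no shape condition on the sources.
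- For identically distributed sources, the iterate has a universal limit law, whose parameter is periodic in $\log\log d$ (Theorem 8).
- One spurious attractor in one dimension forces a failure probability bounded away from zero in all larger dimensions (Theorem 9).
- This probability can oscillate forever between values close to $0$ and close to $1$ (Theorem 11).

Poisson–Dirichlet limits for high powers of independent variables are classical in the theory of the random energy model; see [11, 12, 13]. The main new step is to show that FastICA follows such powers until the iterate concentrates, although every step couples all the coordinates and triples the earlier errors.

Section 2 fixes the notation. Section 3 establishes the lower bound and the limit law. Section 4 treats spurious solutions, finite samples and the choice of nonlinearity, and Section 5 concludes. The longer proofs are in the appendices.

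## 2. Model and algorithm

Powers and products of vectors are taken entrywise, and $\|\cdot\|$ is the Euclidean or operator norm. We write $Z$ for a standard normal variable independent of everything else, and $\varphi$ for its density.

### 2.1. Data model

We observe $\mathbf x=\mathbf A\mathbf s$, where $s_1,\dots,s_d$ are independent, with zero mean and unit variance. The data are whitened, so that $\mathbf A=(\mathbf a_1,\dots,\mathbf a_d)$ is orthogonal. The set of demixing vectors is $\mathbb D=\{\pm\mathbf a_1,\dots,\pm\mathbf a_d\}$.

### 2.2. FastICA algorithm

For a nonlinearity $G$ with $g=G'$, let
$$\mathbf h(\mathbf w)=\mathbb E\big[g'(\mathbf w^{\mathsf T}\mathbf x)\mathbf w-g(\mathbf w^{\mathsf T}\mathbf x)\mathbf x\big],\qquad \mathbf f(\mathbf w)=\frac{\mathbf h(\mathbf w)}{\|\mathbf h(\mathbf w)\|}.\tag{1}$$
The algorithm draws $\mathbf w^{(0)}$ uniformly on the unit sphere and iterates $\mathbf w^{(k+1)}=\mathbf f(\mathbf w^{(k)})$. The nonlinearities "kurtosis", "tanh" and "Gauss" are $x^4/4$, $\log\cosh x$ and $-e^{-x^2/2}$. The procedure commutes with rotations, so we take $\mathbf A=\mathbf I$ and $\mathbf a_i=\mathbf e_i$ throughout.

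### 2.3. Two probabilities

We follow the terminology of [4]. Convergence to $\mathbf v$ means $\operatorname{dist}(\mathbf w^{(k)},\pm\mathbf v)\to0$. A fixed point satisfies $\mathbf f(\mathbf v)=\pm\mathbf v$, and it is attractive if $\|\mathbf f'(\mathbf v)\|<1$.

**Definition 1.** A *spurious attractor* is an attractive fixed point outside $\mathbb D$. We denote by $p_d$ the probability that FastICA converges to a demixing vector, and by $q_d$ the probability that it converges to a spurious attractor.

A run that meets a zero of $\mathbf h$ counts towards neither probability.

## 3. FastICA from a random initial iterate

### 3.1. Assumptions

Put
$$c_k=\mathbb E\,G^{(k)}(Z),\quad \gamma_i=\mathbb Es_i^3,\quad \kappa_i=\mathbb Es_i^4-3,\quad \alpha_i=\mathbb E[g'(s_i)-s_ig(s_i)].$$
The following assumptions hold in the whole paper.

- $\mathcal A_1$: $G$ is even and smooth, each of its derivatives of order at least two is bounded, and $c_4\ne0$.
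- $\mathcal A_2$: for some $M$ and all $i$, $\ \mathbb E|s_i|^5\le M$, $\ |\kappa_i|\ge1/M$ and $|\alpha_i|\ge1/M$.

The condition on $\alpha_i$ is the usual one for local convergence [3]. The letters $c,C$ denote positive constants that depend only on $G$ and $M$ and may change from line to line. The map $\mathbf h$ is odd, and replacing $G$ by $-G$ only changes the signs of the iterates. We therefore assume $c_4<0$.

Both "tanh" and "Gauss" satisfy $\mathcal A_1$. Indeed, $g'(x)=\int\cos(\xi x)\nu(\xi)\,d\xi$, with $\nu(\xi)=\xi/(2\sinh(\pi\xi/2))$ and $\nu(\xi)=\xi^2\varphi(\xi)$ respectively. Hence, for every even $k\ge4$,
$$c_k=(-1)^{k/2-1}\int\xi^{k-2}e^{-\xi^2/2}\nu(\xi)\,d\xi\ne0.\tag{2}$$

### 3.2. Expansion of the FastICA function

**Lemma 2.** *Let $\|\mathbf w\|=1$, $Y=\mathbf w^{\mathsf T}\mathbf s$ and $b(\mathbf w)=\mathbb Eg'''(Y)$.*

*(i) The map $\mathbf h$ is $C$-Lipschitz on the unit ball, and $|h_i(\mathbf w)|\le Cw_i^2$.*

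*(ii) We have $|b(\mathbf w)-c_4|\le C\|\mathbf w\|_\infty$ and*
$$\Big|h_i(\mathbf w)+\frac{b(\mathbf w)}6\kappa_iw_i^3\Big|\le Cw_i^4+Cw_i^2\Big(\Big|\sum_j\gamma_jw_j^3\Big|+\sum_jw_j^4\Big).$$

*Proof.* The sources are orthonormal in $L^2$, so Bessel's inequality gives $\|\mathbb E[U\mathbf s]\|^2\le\mathbb EU^2$ for any $U$. Since $g$ and $g'$ are Lipschitz and $g'$ is bounded, the Lipschitz bound follows.

We use the cumulant expansion of Stein's identity (see [14]). For $n=1,2,3$ and smooth $F$,
$$\mathbb E[s_iF(s_i)]=\mathbb EF'(s_i)+1_{n\ge2}\frac{\gamma_i}2\mathbb EF''(s_i)+1_{n=3}\frac{\kappa_i}6\mathbb EF'''(s_i)+O(\|F^{(n+1)}\|_\infty).\tag{3}$$
To verify it, note that it is exact for polynomials of degree at most $n$, and bound each term for the Taylor remainder of $F$ at $0$.

Condition on the other sources and take $F(x)=g(Y-w_is_i+w_ix)$. The case $n=1$ gives $|h_i|\le Cw_i^2$. The case $n=3$ gives
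$$h_i(\mathbf w)=-\frac{\gamma_i}2w_i^2\,\mathbb Eg''(Y)-\frac{\kappa_i}6w_i^3\,b(\mathbf w)+O(w_i^4).$$
Now let $F$ be $g''$ or $g'''$, and let $Y_t=\sqrt t\,Y+\sqrt{1-t}\,Z$. By (3) with $n=2$,
$$\frac d{dt}\mathbb EF(Y_t)=\frac{\mathbb E[YF'(Y_t)]}{2\sqrt t}-\frac{\mathbb EF''(Y_t)}2=\frac{\sqrt t}4\,\mathbb EF'''(Y_t)\sum_j\gamma_jw_j^3+O\Big(\sum_jw_j^4\Big).$$
Integrate over $[0,1]$. Since $\mathbb Eg''(Z)=0$ and $\mathbb Eg'''(Z)=c_4$, we obtain (ii). ∎

The next lemma is the classical local result, with a radius independent of $d$.

**Lemma 3.** *There is $r=r(G,M)>0$ such that, if $\delta=\operatorname{dist}(\mathbf w,\pm\mathbf e_i)\le r$ and $\|\mathbf w\|=1$, then $\operatorname{dist}(\mathbf f(\mathbf w),\pm\mathbf e_i)\le\delta/2$ and $\operatorname{dist}(\mathbf f^n(\mathbf w),\pm\mathbf e_i)\le2^{-2^n}$ for all $n\ge0$.*

*Proof.* We have $\mathbf h(\mathbf e_i)=\alpha_i\mathbf e_i$. For small $\delta$, Lemma 2(i) gives $|h_i(\mathbf w)|\ge1/(2M)$ and $\sum_{j\ne i}|h_j(\mathbf w)|\le C\delta^2$. Thus $\operatorname{dist}(\mathbf f(\mathbf w),\pm\mathbf e_i)\le C_0\delta^2$ for some $C_0\ge1$. Take $r\le1/(2C_0)$ and iterate. ∎

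### 3.3. Comparison with the kurtosis iteration

Write $\mathbf w^{(0)}=\mathbf z/\|\mathbf z\|$ with $\mathbf z$ standard normal in $\mathbb R^d$. Let $y_i=|\kappa_i|^{1/2}|z_i|$ and $y_*=\max_iy_i$, and define
$$\mathbf u_0=\mathbf z/y_*,\qquad\mathbf u_{k+1}=\boldsymbol\kappa\,\mathbf u_k^3.$$
Up to sign and normalization, these are the "kurtosis" iterates [2]. They satisfy
$$|\kappa_i|^{1/2}|u_{k,i}|=(y_i/y_*)^{3^k}\le1,\qquad c\le\|\mathbf u_k\|_\infty\le C.\tag{4}$$
Given $\mathbf y$, the entries of each $\mathbf u_k$ have independent uniform signs. Set
$$S_k=\sum_i(y_i/y_*)^{2\cdot3^k},\qquad\rho_k=\frac{\|\mathbf u_k^4\|}{\|\mathbf u_k\|},\qquad B_K=\sum_{k<K}3^{K-1-k}\rho_k.$$
The quantity $S_k\asymp\|\mathbf u_k\|^2$ measures how many sources are still active at time $k$.

**Lemma 4.** *Let $K\ge1$ and $0<\delta\le1$. Conditionally on $\mathbf y$, with probability at least $1-CB_K/\delta$, the first $K$ iterations are well defined and*
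$$\max_{k<K}\|\mathbf w^{(k)}\|_\infty\le\delta,\qquad\Big\|\mathbf w^{(K)}-\frac{\mathbf u_K}{\|\mathbf u_K\|}\Big\|\le\delta.$$

*Proof.* Suppose that $\|\mathbf u\|_\infty/\|\mathbf u\|$ is small, and let $\mathbf w=\mathbf u/\|\mathbf u\|$. Then $b(\mathbf w)\le c_4/2<0$, so
$$\mathbf T(\mathbf u)=-6\|\mathbf u\|^3\,\mathbf h(\mathbf w)/b(\mathbf w)$$
is a positive multiple of $\mathbf h(\mathbf w)$. Let $\rho(\mathbf u)=\|\mathbf u^4\|/\|\mathbf u\|$. Jensen's inequality for the weights $u_i^2/\|\mathbf u\|^2$ gives
$$\|\mathbf u^2\|\le\rho(\mathbf u)^{1/3}\|\mathbf u\|,\qquad\|\mathbf u^3\|\le\rho(\mathbf u)^{2/3}\|\mathbf u\|.\tag{5}$$
By Lemma 2(ii) and (5),
$$\|\mathbf T(\mathbf u)-\boldsymbol\kappa\mathbf u^3\|\le C\rho(\mathbf u)+C\rho(\mathbf u)^{1/3}\frac{|\sum_i\gamma_iu_i^3|}{\|\mathbf u\|}.\tag{6}$$

The last term is controlled by the random signs. Let
$$V_k=\frac{|\sum_i\gamma_iu_{k,i}^3|}{\|\mathbf u_k^3\|},\qquad B^*=\sum_{k<K}3^{K-1-k}(1+V_k)\rho_k.$$
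Then $\mathbb E[V_k^2\mid\mathbf y]\le C$, so $\mathbb E[B^*\mid\mathbf y]\le CB_K$. By Markov's inequality, it suffices to bound both quantities in the statement by $CB^*$ whenever $B^*$ is below a small constant.

Assume this, and note that $\rho_k\le3^{k+1-K}B^*$. Let $k<K$ and $\epsilon=\|\mathbf u-\mathbf u_k\|\le1$. By (4), $\|\mathbf u_k\|\ge c/\rho_k$ is large. Hence
$$\|\mathbf u\|\ge\|\mathbf u_k\|/2,\qquad\|\mathbf u\|_\infty/\|\mathbf u\|\le C\rho_k,\tag{7}$$
and $\mathbf T(\mathbf u)$ is defined. Also $\|\mathbf u^4\|\le\|\mathbf u_k^4\|+C\epsilon\le C\|\mathbf u_k^4\|$, so $\rho(\mathbf u)\le C\rho_k$. By Cauchy–Schwarz, (4) and (5),
$$\Big|\sum_i\gamma_iu_i^3\Big|\le V_k\|\mathbf u_k^3\|+C\epsilon\|\mathbf u_k^2\|\le\big(V_k\rho_k^{2/3}+C\epsilon\rho_k^{1/3}\big)\|\mathbf u_k\|.$$
Finally, $\|\boldsymbol\kappa\mathbf u^3-\mathbf u_{k+1}\|\le3\epsilon+C\epsilon^2$, because $|\kappa_i|u_{k,i}^2\le1$. Together with (6), this yields
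$$\|\mathbf T(\mathbf u)-\mathbf u_{k+1}\|\le\big(3+C\epsilon+C\rho_k^{2/3}\big)\epsilon+C(1+V_k)\rho_k.\tag{8}$$

Let $\tilde{\mathbf u}_0=\mathbf u_0$, $\tilde{\mathbf u}_{k+1}=\mathbf T(\tilde{\mathbf u}_k)$ and $E_k=3^{K-k}\|\tilde{\mathbf u}_k-\mathbf u_k\|$. As long as $E_k\le1$, (8) gives
$$E_{k+1}\le\big(1+C3^{2(k-K)/3}\big)E_k+C3^{K-1-k}(1+V_k)\rho_k.$$
The product of the first factors over $k<K$ is bounded. By induction, $E_k\le CB^*\le1$ for all $k\le K$. In particular $\tilde{\mathbf u}_k\ne0$, and $\mathbf w^{(k)}=\tilde{\mathbf u}_k/\|\tilde{\mathbf u}_k\|$. The two bounds now follow from (7) and from $\|\mathbf u_K\|\ge c$. ∎

The sum $B_K$ involves all earlier steps. The next lemma shows that it is small as soon as the number of active sources drops sharply at the last step.

**Lemma 5.** *Let $L\ge1$ and $3^K\le L\log d$. There are $c_L,C_L>0$, depending only on $L$ and $M$, such that*
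$$B_K\le B'+C_L(S_K/S_{K-1})^{c_L},$$
*where $B'$ is a function of $\mathbf y$ that tends to $0$ in probability as $d\to\infty$, uniformly over the sources satisfying $\mathcal A_2$.*

*Proof.* Write $\ell=\log d$, $m_k=2\cdot3^k$ and $S(m)=\sum_i(y_i/y_*)^m$. By (4), $\rho_k^2\le CS(4m_k)/S(m_k)$.

Fix an even $m\ge2$ and $a>0$. The function $y^{3m}$ is increasing and $1/(y^m+a)$ is decreasing. Chebyshev's covariance inequality, under the law of $y_i$ weighted by $y_i^m$, gives
$$\mathbb E\frac{y_i^{4m}}{y_i^m+a}\le\frac{\mathbb Ey_i^{4m}}{\mathbb Ey_i^m}\;\mathbb E\frac{y_i^m}{y_i^m+a}.$$
The ratio of moments equals $|\kappa_i|^{3m/2}(m+1)(m+3)\cdots(4m-1)$, which is at most $(Cm)^{3m/2}$. Apply this conditionally with $a=\sum_{j\ne i}y_j^m$, and sum over $i$:
$$\mathbb E\,\frac{\sum_iy_i^{4m}}{\sum_iy_i^m}\le(Cm)^{3m/2}.$$
The event $\Omega=\{\max_iz_i^2\ge\ell\}$ has probability tending to one, and on it $y_*^2\ge\ell/M$. Thus, for some $C_1$,
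$$\mathbb E[\rho_k1_\Omega]\le C(C_1m_k/\ell)^{3m_k/4}.$$
Let $B'$ be the part of $B_K$ with $C_1m_k/\ell\le1/2$. Since $3^{K-1-k}\le L\ell/m_k$ and $3m_k/4\ge3/2$,
$$\mathbb E[B'1_\Omega]\le CL\sum_k(m_k/\ell)^{1/2}\,2^{-3m_k/4}\le CL\,\ell^{-1/2}.$$

The remaining indices satisfy $3^{K-1-k}\le2C_1L$. The function $\log S$ is convex and nonincreasing. Comparing its slopes on $[m_k,3m_k]$ and on $[m_{K-1},3m_{K-1}]$, we get
$$\frac{S(4m_k)}{S(m_k)}\le\frac{S(3m_k)}{S(m_k)}\le\Big(\frac{S_K}{S_{K-1}}\Big)^{3^{k+1-K}}\le\Big(\frac{S_K}{S_{K-1}}\Big)^{1/(2C_1L)}.$$
Summing over these indices completes the proof. ∎

### 3.4. A lower bound independent of the dimension

We can now state the first main result.

**Theorem 6.** *There are $c,C>0$, depending only on $G$ and $M$, with the following property. For every $d\ge2$ and all sources satisfying $\mathcal A_2$, there is an integer $0\le K\le\log_3\log d+C$ such that, with probability at least $c$, some index $i$ satisfies*
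$$\operatorname{dist}(\mathbf w^{(K+n)},\pm\mathbf a_i)\le2^{-2^n}\qquad\text{for all }n\ge0.$$
*In particular, $p_d\ge c$.*

*Proof.* See Appendix A. ∎

The theorem assumes nothing about the other fixed points. On the event constructed in the proof, the iterate moves in one step from a spread-out vector to the neighbourhood of a single source.

### 3.5. The limit law

Let now $s_1,s_2,\dots$ be identically distributed, with a law that does not depend on $d$. For $\mathbf w\in\ell^2$, the series $Y=\sum w_is_i$ converges in $L^4$, and $\mathbb EY^4\le C\|\mathbf w\|^4$. Hence (1) defines $\mathbf h$ on $\ell^2$. Lemmas 2 and 3 remain valid, with the same proofs. The map $\mathbf h$ commutes with permutations, and its restriction to $\mathbb R^d\subset\ell^2$ is the map of the $d$-dimensional model.

On the unit sphere of $\ell^2$, let $\mathbb U$ be the set of points whose orbit converges to some $\mathbf e_i$. Let $\mathbb V$ be the set of points whose orbit converges to a spurious attractor of some finite-dimensional model. The next lemma extends the embedding result of [4, Section 4.1] to $\ell^2$.

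**Lemma 7.** *If $\mathbf v\in\mathbb R^d$ is a fixed point, then $\|\mathbf f'(\mathbf v)\|$ is the same in $\mathbb R^d$ and in $\ell^2$. The sets $\mathbb U$ and $\mathbb V$ are open and disjoint.*

*Proof.* By Taylor's formula, Bessel's inequality and the $L^4$ bound, $\mathbf h$ is Fréchet differentiable. With $X=\boldsymbol\delta^{\mathsf T}\mathbf s$,
$$\mathbf h'(\mathbf w)\boldsymbol\delta=\mathbb E[g''(Y)X]\,\mathbf w+\mathbb E[g'(Y)]\,\boldsymbol\delta-\mathbb E[g'(Y)X\mathbf s].\tag{9}$$
By independence, this vanishes when $\mathbf w\in\mathbb R^d$ and $\boldsymbol\delta\perp\mathbb R^d$. This proves the first claim.

Near an attractive $\mathbf v$, the map $\mathbf f$ therefore shrinks the distance to $\pm\mathbf v$ by a fixed factor. The same holds near $\mathbf e_i$ by Lemma 3. The sets $\mathbb U$ and $\mathbb V$ are unions of preimages of such open neighbourhoods under iterates of $\mathbf f$. They are disjoint by definition. ∎

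Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a Poisson process of rate one on $(0,\infty)$, and let $\sigma_j$ be independent uniform signs. For $0<\theta<1$, define the random unit vector
$$\mathbf W_\theta=\frac{\big(\sigma_j\Gamma_j^{-1/(2\theta)}\big)_{j\ge1}}{\big(\sum_j\Gamma_j^{-1/\theta}\big)^{1/2}}.$$
Its squared entries follow the Poisson–Dirichlet law $\mathrm{PD}(\theta,0)$ [13]. Put
$$p(\theta)=\mathbb P(\mathbf W_\theta\in\mathbb U),\qquad q(\theta)=\mathbb P(\mathbf W_\theta\in\mathbb V).$$

**Theorem 8.** *Let $d\to\infty$ along a sequence, and let $K=K(d)$ be integers with*
$$3^{-K}\log d\to\theta\in[1/3,1).\tag{10}$$
*Label the sources so that $|w_1^{(0)}|\ge|w_2^{(0)}|\ge\cdots$. Then:*

*(a) $\max_{k<K}\|\mathbf w^{(k)}\|_\infty\to0$ in probability.*

*(b) $\mathbf w^{(K)}\to\mathbf W_\theta$ in distribution in $\ell^2$.*

*(c) $\liminf p_d\ge p(\theta)$ and $\liminf q_d\ge q(\theta)$. If $p(\theta)+q(\theta)=1$, then $p_d\to p(\theta)$ and $q_d\to q(\theta)$.*

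*(d) Suppose that the orbit of $\mathbf W_\theta$ almost surely avoids the zeros of $\mathbf h$. Then $\mathbf w^{(K+n)}\to\mathbf f^n(\mathbf W_\theta)$ in distribution for every $n$. With $r$ as in Lemma 3,*
$$\lim_{n\to\infty}\limsup_{d\to\infty}\Big|\mathbb P\big(\operatorname{dist}(\mathbf w^{(K+n)},\mathbb D)<r\big)-p(\theta)\Big|=0.$$

*Proof.* See Appendix B. ∎

Condition (10) holds along a subsequence of any sequence of dimensions tending to infinity. Indeed, for $K=\lfloor\log_3\log d\rfloor+1$, the number $3^{-K}\log d$ lies in $[1/3,1)$ and is a periodic function of $\log_3\log d$. Along a subsequence where it tends to $1$, use $K+1$ and $\theta=1/3$. Part (a) therefore shows that the iteration count in Theorem 6 is optimal up to an additive constant.

Part (c) gives explicit bounds. A size-biased entry of $\mathrm{PD}(\theta,0)$ has the law $\mathrm{Beta}(1-\theta,\theta)$ [13]. It follows that
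$$\mathbb P(W_{\theta,1}^2>x)=\frac{\sin\pi\theta}{\pi\theta}\Big(\frac{1-x}x\Big)^\theta\quad\big(\tfrac12\le x<1\big),\qquad\mathbb E\sum_jW_{\theta,j}^4=1-\theta.\tag{11}$$
For instance, if $\mathbb U$ contains the cap $\{w_1^2>0.9\}$, then $p(1/3)>0.39$.

## 4. Frequency of spurious solutions

The sources are identically distributed in Sections 4.1, 4.2 and 4.4.

### 4.1. A dichotomy

**Theorem 9.** *Exactly one of the following holds.*

1. *There is no spurious attractor in any dimension, and $q_d=0$ for all $d$.*
2. *There is a spurious attractor in some dimension $d_0$, and there is $\delta>0$ such that $p_d,q_d\in[\delta,1-\delta]$ for all $d\ge d_0$.*

*Proof.* Let $\mathbf v$ be a spurious attractor in dimension $d_0$. After a permutation, its nonzero entries are $v_1,\dots,v_n$, with $|v_1|\ge\dots\ge|v_n|$. By Lemma 7, $q_d>0$ for each $d\ge d_0$.

We claim that $\mathbf W_\theta$ lies in any given neighbourhood of $\mathbf v$ with positive probability. Fix $t>0$. With positive probability, $\sigma_j=\operatorname{sign}v_j$ and $\Gamma_j/(t|v_j|^{-2\theta})$ is as close to $1$ as we wish, for all $j\le n$. Then $\sum_{j\le n}\Gamma_j^{-1/\theta}$ is close to $t^{-1/\theta}$ in ratio. On the other hand,
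$$\sum_{j>n}\Gamma_j^{-1/\theta}\le\sum_{j>n}(\Gamma_j-\Gamma_n)^{-1/\theta}.$$
The right side is almost surely finite and independent of $\Gamma_1,\dots,\Gamma_n$. Taking $t$ small proves the claim. Hence $q(\theta)>0$ for every $\theta$.

If $q_d\to0$ along some sequence, a subsequence satisfying (10) would contradict Theorem 8(c). Thus $\inf_{d\ge d_0}q_d>0$. The other bounds follow from Theorem 6 and $p_d+q_d\le1$. ∎

In the deflation scheme [15], each run takes place in the orthogonal complement of the vectors already found, from a new uniform initial iterate.

**Corollary 10.** *In case 2, the probability that deflationary FastICA recovers all $d$ sources is $e^{-\Theta(d)}$.*

*Proof.* After $j$ correct extractions, the remaining problem is the model with $d-j$ sources. The probability is therefore $p_dp_{d-1}\cdots p_2$. Apply Theorems 6 and 9. ∎

**Example 1.** We verify that the experiment quoted in the introduction belongs to case 2. Take "Gauss" and the law $\mathrm{Bimod}(-0.4,2)$ of [4], which is $\frac56\mathcal N(-\frac25,\frac15)+\frac16\mathcal N(2,\frac15)$. For $Y\sim\mathcal N(m,\frac15)$ and $\beta=(5/6)^{3/2}$,
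$$\mathbb Eg'(Y)=\beta\big(1-\tfrac56m^2\big)e^{-5m^2/12},\qquad\mathbb E[g'(Y)-Yg(Y)]=\beta\big(\tfrac45-\tfrac53m^2\big)e^{-5m^2/12}.$$
Thus $\alpha_i=\frac\beta6\big(\frac83e^{-1/15}-\frac{88}{15}e^{-5/3}\big)>0$. Also $\kappa_i=96/125$, so $\mathcal A_2$ holds.

Let $\mathbf v=(1,-1)/\sqrt2$, $Y=\mathbf v^{\mathsf T}\mathbf s$ and $U=(s_1+s_2)/\sqrt2$. Exchanging the sources shows that $\mathbb E[g(Y)U]=\mathbb E[g'(Y)YU]=0$. Given the mixture labels, $Y$ and $U$ are independent normal variables of variance $1/5$. Their squared means are $(0,\frac8{25})$, $(0,8)$ and $(\frac{72}{25},\frac{32}{25})$, with probabilities $\frac{25}{36}$, $\frac1{36}$ and $\frac{10}{36}$. Hence $\mathbf v$ is a fixed point, and (9) gives
$$\|\mathbf f'(\mathbf v)\|=\frac{|\mathbb E[g'(Y)(1-U^2)]|}{|\mathbb E[g'(Y)-Yg(Y)]|}=\frac{15+21e^{-6/5}}{65-125e^{-6/5}}<1.$$
This agrees with the numerical value $0.78$ in [4]. For these sources, $q_d$ stays bounded away from both $0$ and $1$, and complete separation by deflation is exponentially unlikely.

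### 4.2. Oscillation with the dimension

The parameter $\theta$ in (10) has no limit as $d$ runs through the integers. This can have a large effect on the outcome, even for very regular sources.

**Theorem 11.** *Suppose that $c_k\ne0$ for all even $k\ge4$, as is the case for "tanh" and "Gauss" by (2). For every $\varepsilon>0$, there is a source distribution satisfying $\mathcal A_2$, with a smooth, even, strongly log-concave density, such that for all large integers $K$,*
$$p_d>1-\varepsilon\ \text{ for }d=\big\lfloor\exp(\tfrac25\,3^K)\big\rfloor,\qquad q_d>1-\varepsilon\ \text{ for }d=\big\lfloor\exp(\tfrac45\,3^K)\big\rfloor.$$

*Proof.* See Appendix C. ∎

For $\varepsilon<1/2$, neither $p_d$ nor $q_d$ converges. The theorem also shows that the constant $c$ of Theorem 6 must depend on $M$.

### 4.3. Finite samples

In practice, the expectation in (1) is replaced by an average over $N$ independent observations, which are centered and whitened empirically. Denote the resulting map by $\widehat{\mathbf h}$ and the iterates by $\widehat{\mathbf w}^{(k)}$. The same sample is used at every step, and the initial iterate is independent of it. Let $\Delta_N=\sup_{\|\mathbf w\|=1}\|\widehat{\mathbf h}(\mathbf w)-\mathbf h(\mathbf w)\|$.

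**Proposition 12.** *Let $N\ge d^5$. Then $\Delta_N=O_{\mathbb P}(d/\sqrt N)$, uniformly under $\mathcal A_2$, and the following hold.*

*(i) For $d\ge C$ and some $K\le\log_3\log d+C$, with probability at least $c$, some index $i$ satisfies $\operatorname{dist}(\widehat{\mathbf w}^{(K+n)},\pm\mathbf a_i)\le2^{-n}+C\Delta_N$ for all $n\ge0$.*

*(ii) For identically distributed sources, Theorem 8(a) and (b) hold for $\widehat{\mathbf w}^{(k)}$. In case 2 of Theorem 9, with probability bounded away from zero as $d\to\infty$, some spurious attractor $\mathbf v$ satisfies $\limsup_k\operatorname{dist}(\widehat{\mathbf w}^{(k)},\pm\mathbf v)=O(\Delta_N)$.*

*Proof.* See Appendix D. ∎

We have not optimized the exponent $5$.

### 4.4. Consequence for the choice of nonlinearity

Wei [4] recommends a first run with "kurtosis". Our results indicate how long this run should be. Assume (10), and suppose that we switch from "kurtosis" to $G$ after a given number of steps.

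If this number is at most $K$, the limit law in Theorem 8(b) is unchanged, since a "kurtosis" step also satisfies (8). If it is $K+m$, the iterate at the switch converges in distribution to $\mathbf W_{\theta/3^m}$. Every unit vector satisfies $\operatorname{dist}(\mathbf w,\mathbb D)^2\le2(1-\sum_jw_j^4)$. By (11), Lemma 3 and Markov's inequality, the failure probability is then asymptotically at most $2\theta\,3^{-m}/r^2$. Thus the first $K$ "kurtosis" steps bring no asymptotic protection, and each further step divides this bound by three.

## 5. Conclusion

A spurious attractor of FastICA remains a problem in every larger dimension, but the probability of finding a true source stays bounded below. Both facts come from the same mechanism. The algorithm imitates the kurtosis iteration for about $\log_3\log d$ steps and then lands on a vector dominated by a few sources. For identically distributed sources, this vector has a Poisson–Dirichlet limit law, whose parameter is periodic in $\log\log d$.

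Two questions remain open. Our proof of Theorem 6 gives no numerically useful value of $c$. We also do not know in general when $p(\theta)+q(\theta)=1$, which is the condition under which Theorem 8(c) gives the exact limits for an unbounded number of iterations.

## Appendix A. Proof of Theorem 6

For bounded $d$, take $K=0$. The initial iterate is within distance $r$ of $\mathbb D$ with probability bounded below, and Lemma 3 applies. So let $d$ be large, and write $\ell=\log d$ and $m_K=2\cdot3^K$.

**Rescaling the largest coordinates.** Choose $t$ with $\sum_i\mathbb P(y_i>t)=1$. Since $1/M\le|\kappa_i|\le C$, we have $t^2\asymp\ell$ and $\max_i\mathbb P(y_i>t)\to0$. Put
$$\xi_i=m_K\log(y_i/t),\qquad\Lambda(x)=\sum_i\mathbb P(\xi_i>x),\qquad\tau_i(x)=\frac{te^{x/m_K}}{|\kappa_i|^{1/2}}.$$
Then $\mathbb P(\xi_i>x)=\mathbb P(|Z|>\tau_i(x))$. The Mills ratio bounds $\tau\le\varphi(\tau)/\mathbb P(Z>\tau)\le\tau+1/\tau$ give
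$$\frac{\tau_i(x)^2}{m_K}\le-\frac d{dx}\log\mathbb P(\xi_i>x)\le\frac{\tau_i(x)^2+1}{m_K}.\tag{12}$$
With $\xi_*=\max_i\xi_i$, we have
$$S_K=\sum_ie^{\xi_i-\xi_*},\qquad S_{K-1}=\sum_ie^{(\xi_i-\xi_*)/3}.\tag{13}$$
Moreover, for every $x_0$,
$$\mathbb E\sum_ie^{\xi_i}1_{\xi_i\le x_0}\le\int_{-\infty}^{x_0}e^x\Lambda(x)\,dx.\tag{14}$$

Let $K$ be the least integer with $m_K\ge2(Mt^2+1)$, so that $3^K\asymp\ell$. The middle term of (12) is then at most $1/2$ for $x\le0$, and at least some $a=a(M)>0$ for $x\ge0$. On any fixed bounded interval, it is at most $1$ for large $d$. Consequently $\Lambda(x)\le e^{-x/2}$ for $x\le0$. For fixed $x\ge0$ and large $d$,
$$\Lambda(x)-\Lambda(x+1)\ge e^{-x}(1-e^{-a}).\tag{15}$$

**A favourable event.** Fix an integer $n\ge2$, and let $X=2\log n$. Let $\mathcal E$ be the event that

1. exactly $n$ of the $\xi_i$ lie in $(0,1]$, exactly one lies in $(X,X+1]$, and no other is positive;
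2. $\sum_ie^{\xi_i}1_{\xi_i\le0}\le8$.

Consider the numbers of points in $(0,1]$, in $(X,X+1]$ and in the rest of $(0,\infty)$. By the usual coupling of Bernoulli and Poisson variables, their joint law is within total variation $\sum_i\mathbb P(\xi_i>0)^2\to0$ of that of independent Poisson variables with the same means. These means sum to one, and the first two are bounded below by (15). So the first condition has probability at least $c(n,M)>0$ for large $d$.

Given the positive points and their indices, the other $\xi_i$ are independent and conditioned on events of probability at least $1/2$. By (14), the sum in the second condition then has conditional mean at most $4$. Markov's inequality gives $\mathbb P(\mathcal E)\ge c(n,M)/2$.

On $\mathcal E$, (13) gives
$$S_K\le1+\frac{en+8}{n^2},\qquad S_{K-1}\ge ne^{-(X+1)/3}=(n/e)^{1/3}.$$

**Conclusion.** Let $C_2$ be the constant of Lemma 4. Choose $n$, depending only on $G$ and $M$, so large that on $\mathcal E$ the vector $\mathbf u_K/\|\mathbf u_K\|$ is within $r/2$ of $\mathbb D$, and the second term in Lemma 5 is at most $r/(8C_2)$. For large $d$,
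$$\mathbb P\big(B'>r/(8C_2)\big)\le\mathbb P(\mathcal E)/2.$$
Hence $\mathcal E\cap\{B_K\le r/(4C_2)\}$ has probability at least $\mathbb P(\mathcal E)/2$. This event depends only on $\mathbf y$. On it, Lemma 4 with $\delta=r/2$ gives $\operatorname{dist}(\mathbf w^{(K)},\mathbb D)\le r$ with conditional probability at least $1/2$. Lemma 3 finishes the proof. ∎

## Appendix B. Proof of Theorem 8

We use (12)–(14), now with $K$ as in (10). All the $\kappa_i$ are equal, and $\tau_i(0)^2\sim2\log d$. The middle term of (12) therefore tends to $\theta$, uniformly on bounded intervals. For any fixed $\theta'\in(\theta,1)$, it is eventually at most $\theta'$ on $(-\infty,0]$. Thus $\Lambda(x)\to e^{-\theta x}$ for all $x$, and $\Lambda(x)\le e^{-\theta'x}$ for $x\le0$.

Arrange the $\xi_i$ in decreasing order. By Poisson convergence, any fixed number of leading terms of $(e^{\xi_j})_j$ converge jointly to those of $(\Gamma_j^{-1/\theta})_j$. The number of points above $-X$ is tight, and (14) gives
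$$\mathbb E\sum_je^{\xi_j}1_{\xi_j\le-X}\le\frac{e^{-(1-\theta')X}}{1-\theta'}.$$
Hence the convergence holds in distribution in $\ell^1$. The numbers $u_{K,j}^2$ are proportional to $e^{\xi_j}$, and the signs are independent and uniform. Therefore $\mathbf u_K/\|\mathbf u_K\|\to\mathbf W_\theta$ in distribution in $\ell^2$, and $S_K$ is tight.

The sum of the first $n$ terms of $S_{K-1}$ in (13) converges in distribution to $\sum_{j\le n}(\Gamma_1/\Gamma_j)^{1/(3\theta)}$. This diverges almost surely as $n\to\infty$, because $\Gamma_j\sim j$ and $3\theta\ge1$. So $S_{K-1}\to\infty$ in probability. Lemma 5 gives $B_K\to0$ in probability, and Lemma 4 gives (a) and (b).

We have $p_d=\mathbb P(\mathbf w^{(K)}\in\mathbb U)$ and $q_d=\mathbb P(\mathbf w^{(K)}\in\mathbb V)$, and relabelling does not affect these events. Part (c) follows from Lemma 7, the portmanteau theorem and $p_d+q_d\le1$.

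Under the hypothesis of (d), the map $\mathbf f^n$ is almost surely continuous at $\mathbf W_\theta$, which gives the convergence in distribution. Let $D_n=\operatorname{dist}(\mathbf f^n(\mathbf W_\theta),\mathbb D)$, where $\mathbb D$ now contains all the $\pm\mathbf e_i$. Every limit point, as $d\to\infty$, of the probability in (d) lies between $\mathbb P(D_n<r)$ and $\mathbb P(D_n\le r)$. By Lemma 3, both increase to $p(\theta)$. ∎

## Appendix C. Proof of Theorem 11

We first construct a coordinatewise map that distinguishes $\mathbf W_{2/5}$ from $\mathbf W_{4/5}$. We then approximate it by FastICA functions.

### C.1. A model map

For small $a>0$, take $\eta\in[a^2,2a^2]$ and $\zeta\in[a^{6/5},2a^{6/5}]$. Call $\{x:\eta\le|x|\le\zeta\}$ the *window*. Define $\psi(x)=a\operatorname{sign}x$ in the window and $\psi(x)=x^3$ elsewhere. On the unit sphere of $\ell^2$, let
$$\mathbf F(\mathbf w)=\psi(\mathbf w)/\|\psi(\mathbf w)\|,$$
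where $\psi$ acts entrywise.

Fix a realization $\mathbf w$ of $\mathbf W_\theta$ with $\Gamma_j\sim j$. Let $n_0$ be the number of its entries in the window, and $n_1$ the number with modulus at least $\eta$. As $a\to0$, uniformly in $\eta$ and $\zeta$,
$$n_0\sim n_1\asymp a^{-4\theta},$$
with constants depending on $\mathbf w$. In the next two cases, $a$ is small enough depending on $\mathbf w$.

**Case $\theta=2/5$.** Here $n_1a^2\to0$. Let $\delta=|w_1|/2$. Along the $\mathbf F$-orbit, let $t_j$ be the modulus of the ratio of the $j$th entry to the first. We claim that at all times:

- for $j>n_1$, the $j$th entry has modulus below $\eta$, and $t_j\le|w_j/w_1|$;
- for $2\le j\le n_1$, we have $t_j\le\max(|w_j/w_1|,\,a/\delta^3)$.

These statements hold initially. If they hold at some time, then $\sum_jt_j^2\le w_1^{-2}+n_1a^2\delta^{-6}\le\delta^{-2}$. So the first entry has modulus at least $\delta>\zeta$, and the normalizing factor lies in $[\delta^3,2]$. At the next step, $t_j$ is cubed if the entry is outside the window, and becomes at most $a/\delta^3$ otherwise. An entry below $\eta$ becomes at most $\eta^3/\delta^3<\eta$. This proves the claim.

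An entry in the window next has modulus in $[a/2,a/\delta^3]$, which is above the window. One step later it is at most $a^3/\delta^{12}<\eta$, and it then stays below $\eta$. Hence the window is eventually empty. From then on the ratios $t_j<1$, $j\ge2$, are cubed at each step, and the orbit converges to $\pm\mathbf e_1$.

**Case $\theta=4/5$.** Here $n_0a^2\to\infty$. Both $n_0^{-1/2}$ and $n_1^{-1/2}$ are of order $a^{8/5}$, so
$$\big[(2n_1)^{-1/2},\,n_0^{-1/2}\big]\subset(\eta,\zeta).$$
Suppose that the window contains $n\in[n_0,n_1]$ entries. The squared normalizing factor then lies in $[na^2,na^2+1]$. So these entries remain in the window, and all the others are at least halved. In particular, entries below $\eta$ never enter the window.

The set of indices in the window thus increases to a final set, of size $n\in[n_0,n_1]$. The orbit converges to a *flat vector*: it has $n\ge2$ nonzero entries, all of modulus $n^{-1/2}\in(\eta,\zeta)$.

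**Choice of parameters.** Fix $a$ so small that each of the two conclusions has probability greater than $1-\varepsilon$, for all admissible $(\eta,\zeta)$. Call a vector *regular* if none of its entries has modulus $\eta$ or $\zeta$.

Given $\mathbf w$ and $a$, an iterate is determined by the finite sets of indices that were in the window at the earlier times. All entries of all iterates therefore belong to a countable set that does not depend on $(\eta,\zeta)$. By Fubini's theorem, we can fix $(\eta,\zeta)$ so that the orbits of $\mathbf W_{2/5}$ and $\mathbf W_{4/5}$ almost surely consist of regular vectors.

### C.2. Realization of polynomial maps

We use Gram–Charlier densities, a standard description of nearly Gaussian sources.

**Lemma 13.** *Let $P(x)=\sum_k\beta_kx^{k-1}$ be a finite sum over even $k\ge4$, with $\beta_4\ne0$ and $P(1)\ne0$. There is a sign $\sigma$ such that, for all small $\lambda>0$, some smooth, even, strongly log-concave source density satisfies $\mathcal A_2$ and*
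$$-\sigma\lambda^{-1}\mathbf h(\mathbf w)=P(\mathbf w)+\mathbf E(\mathbf w).$$
*Here $\mathbf E$ has supremum and Lipschitz constant $O(\lambda)$ on the unit sphere of $\ell^2$, with constants depending only on $P$ and $G$.*

*Proof.* Let $\mathrm{He}_k$ be the monic Hermite polynomials for the weight $\varphi$. Put
$$R=\sigma\sum_k\frac{\beta_k}{kc_k}\mathrm{He}_k,$$
with $\sigma$ chosen so that the leading coefficient is positive. For small $\lambda$, the function $(1+\lambda R)\varphi$ is an even positive density of variance one. Its fourth cumulant is $6\lambda\sigma\beta_4/c_4\ne0$.

The second derivative of its logarithm is at most $-1+\lambda R''/(1+\lambda R)$. This is at most $-1/2$ for small $\lambda$, since $R>0$ and $R''\le R/2$ outside a compact set.

Let $\widetilde Y_i=Y-w_is_i+w_iZ$. Gaussian integration by parts and $\mathrm{He}_k'=k\,\mathrm{He}_{k-1}$ give
$$h_i(\mathbf w)=-\lambda\,\mathbb E[g(\widetilde Y_i)R'(Z)]=-\sigma\lambda\sum_k\beta_kw_i^{k-1}\frac{\mu_{k,i}(\mathbf w)}{c_k},\tag{16}$$
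where $\mu_{k,i}(\mathbf w)=\mathbb EG^{(k)}(\widetilde Y_i)$. Since $\mu_{k,i}(\mathbf e_i)=c_k$, we get $\alpha_i=-\sigma\lambda P(1)\ne0$. So $\mathcal A_2$ holds for some $M$.

The same integration by parts, with $G^{(k+1)}$ in place of $g$, gives
$$\partial_j\mu_{k,i}(\mathbf w)=w_j\,\mathbb EG^{(k+2)}(\widetilde Y_i)+O(\lambda|w_j|^3),$$
with no error term when $j=i$. The gradient of $\mu_{k,i}$ is thus a multiple of $\mathbf w$ plus a vector of norm $O(\lambda)$. So $\mu_{k,i}$ is $O(\lambda)$-Lipschitz on the sphere, and comparison with $\mathbf e_i$ gives $\mu_{k,i}=c_k+O(\lambda)$. By (16),
$$|E_i(\mathbf w)|\le O(\lambda)|w_i|^3,\qquad|E_i(\mathbf w)-E_i(\mathbf w')|\le O(\lambda)\big(|w_i-w_i'|+|w_i|^3\|\mathbf w-\mathbf w'\|\big).$$
Summing the squares proves the lemma. ∎

### C.3. End of the proof

The function $\chi(x)=\psi(x)/x^3$, with $\chi(0)=1$, is even, bounded, and smooth except at $\pm\eta$ and $\pm\zeta$. Convolve it with narrow Gaussian kernels and truncate the Taylor series. This gives even polynomials $\chi_n$ converging to $\chi$ in $C^1$ on compact subsets of $[-1,1]\setminus\{\pm\eta,\pm\zeta\}$.

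For large $n$, Lemma 13 applies to $P_n(x)=x^3\chi_n(x)$. Choose $\lambda$ so that the error has supremum and Lipschitz constant at most $1/n$. Let $\mathbf f_n$ be the resulting FastICA function multiplied by $-\sigma$. This factor only changes the signs of the iterates.

The entries of a regular vector tend to zero, so they stay at a positive distance from $\pm\eta$ and $\pm\zeta$. On a neighbourhood of each regular vector in the sphere, both the supremum and the Lipschitz constant of $\mathbf f_n-\mathbf F$ therefore tend to zero.

Let $\mathbf v$ be $\pm\mathbf e_1$ or a flat vector. It is regular, and $\mathbf F$ is continuously differentiable near it, with $\mathbf F(\mathbf v)=\mathbf v$ and $\mathbf F'(\mathbf v)=0$. So, for large $n$, the map $\mathbf f_n$ is $\frac12$-Lipschitz on a fixed spherical cap around $\mathbf v$. The sources are symmetric and identically distributed, so $\mathbf h(t\mathbf v)$ is a multiple of $\mathbf v$ for every $t$. It follows that, for large $n$,
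$$\mathbf f_n(\mathbf v)=\mathbf v,\qquad\mathbf f_n'(\mathbf v)\mathbf v=0,\qquad\|\mathbf f_n'(\mathbf v)\|\le1/2.$$
Thus $\mathbf v$ is attractive and attracts the whole cap. If $\mathbf v$ is flat, it is a spurious attractor.

Suppose now that the $\mathbf F$-orbit of $\mathbf w$ is regular and converges to $\mathbf v$. Some $\mathbf F^k(\mathbf w)$ lies in the interior of the cap, and $\mathbf f_n^k(\mathbf w)\to\mathbf F^k(\mathbf w)$. So the $\mathbf f_n$-orbit of $\mathbf w$ converges to $\mathbf v$ for all large $n$. By Fatou's lemma and Section C.1, the $n$th source distribution satisfies $p(2/5)>1-\varepsilon$ and $q(4/5)>1-\varepsilon$ when $n$ is large. Fix such an $n$ and apply Theorem 8(c). ∎

## Appendix D. Proof of Proposition 12

**The uniform error.** The sample mean of $\mathbf s$ has mean squared norm $d/N$. The sample second moment matrix differs from $\mathbf I$ by a matrix of mean squared Frobenius norm at most $Cd^2/N$. Hence centering and whitening change the projections $\mathbf v^{\mathsf T}\mathbf s(t)$ by $O_{\mathbb P}(d/\sqrt N)$ in empirical $L^2$ norm, uniformly over unit vectors $\mathbf v$. Since $g$ and $g'$ are Lipschitz, Cauchy–Schwarz shows that they change $\widehat{\mathbf h}$ by the same order. We may therefore work with the raw sample.

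We use the contraction principle [16, Theorem 4.12]. If the $\phi_t$ are $1$-Lipschitz with $\phi_t(0)=0$, the $\sigma_t$ are independent uniform signs, and $T\subset\mathbb R^N$ is bounded, then
$$\mathbb E\sup_{\mathbf b\in T}\Big|\sum_t\sigma_t\phi_t(b_t)\Big|^2\le4\,\mathbb E\sup_{\mathbf b\in T}\Big|\sum_t\sigma_tb_t\Big|^2.$$
For fixed $s_i(t)$, the number $s_i(t)g(\mathbf w^{\mathsf T}\mathbf s(t))$ is a $C$-Lipschitz function of $s_i(t)\mathbf w^{\mathsf T}\mathbf s(t)$ that vanishes at zero. Symmetrization and contraction give
$$\mathbb E\sup_{\|\mathbf w\|=1}\Big|\frac1N\sum_ts_i(t)g(\mathbf w^{\mathsf T}\mathbf s(t))-\mathbb E[s_ig(\mathbf w^{\mathsf T}\mathbf s)]\Big|^2\le\frac CN\,\mathbb E\big[s_i^2\|\mathbf s\|^2\big]\le\frac{Cd}N.$$
The term involving $g'$ is treated in the same way, using $g'-g'(0)$. Summing over $i$ gives $\Delta_N=O_{\mathbb P}(d/\sqrt N)=O_{\mathbb P}(d^{-3/2})$.

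**The iterates.** Repeat the proof of Lemma 4 with $\widehat{\mathbf h}$ in place of $\mathbf h$ in the definition of $\mathbf T$, conditionally on $\mathbf y$ and the sample. The right side of (8) gains the term $C\Delta_NS_k^{3/2}$. Now $S_k\le S_0=O_{\mathbb P}(d/\log d)$ and $3^K=O(\log d)$. So $B_K$ is increased by
$$\Delta_N\sum_{k<K}3^{K-1-k}S_k^{3/2}=O_{\mathbb P}\big((\log d)^{-1/2}\big).$$
This can be absorbed into $B'$ in Lemma 5. The conclusions of Appendices A and B up to time $K$ are unchanged.

For small $\Delta_N$, an empirical step within distance $r$ of $\pm\mathbf e_i$ replaces the distance $\delta$ by at most $\delta/2+C\Delta_N$. This proves (i). A similar inequality, with a fixed factor below one, holds in a fixed $\ell^2$ neighbourhood of a spurious attractor, by Lemma 7. By the proof of Theorem 9, the relabelled iterate $\widehat{\mathbf w}^{(K)}$ lies in this neighbourhood with probability bounded below along every sequence satisfying (10). This proves (ii). ∎

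## References

[1] P. Comon, Independent component analysis, a new concept?, *Signal Processing* 36 (1994) 287–314.

[2] A. Hyvärinen, E. Oja, A fast fixed-point algorithm for independent component analysis, *Neural Computation* 9 (1997) 1483–1492.

[3] A. Hyvärinen, Fast and robust fixed-point algorithms for independent component analysis, *IEEE Trans. Neural Networks* 10 (1999) 626–634.

[4] T. Wei, A study of the fixed points and spurious solutions of the FastICA algorithm, arXiv:1408.6693 (2014).

[5] S. C. Douglas, On the convergence behavior of the FastICA algorithm, *Proc. 4th Int. Symp. on Independent Component Analysis and Blind Signal Separation* (2003).

[6] M. Belkin, L. Rademacher, J. Voss, Eigenvectors of orthogonally decomposable functions, *SIAM J. Comput.* 47 (2018); arXiv:1411.1420.

[7] A. Auddy, M. Yuan, Large dimensional independent component analysis: statistical optimality and computational tractability, arXiv:2303.18156 (2023).

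[8] A. Benveniste, M. Goursat, G. Ruget, Robust identification of a nonminimum phase system: blind adjustment of a linear equalizer in data communications, *IEEE Trans. Automatic Control* 25 (1980) 385–399.

[9] J. A. Palmer, K. Kreutz-Delgado, S. Makeig, Strong sub- and super-Gaussianity, in *Latent Variable Analysis and Signal Separation*, Springer (2010).

[10] F. Ricci, L. Bardone, S. Goldt, Feature learning from non-Gaussian inputs: the case of independent component analysis in high dimensions, arXiv:2503.23896 (2025).

[11] B. Derrida, Random-energy model: an exactly solvable model of disordered systems, *Phys. Rev. B* 24 (1981) 2613–2626.

[12] G. Ben Arous, L. V. Bogachev, S. A. Molchanov, Limit theorems for sums of random exponentials, *Probab. Theory Related Fields* 132 (2005) 579–612.

[13] J. Pitman, M. Yor, The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator, *Ann. Probab.* 25 (1997) 855–900.

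[14] A. D. Barbour, Asymptotic expansions based on smooth functions in the central limit theorem, *Probab. Theory Related Fields* 72 (1986) 289–303.

[15] N. Delfosse, P. Loubaton, Adaptive blind separation of independent sources: a deflation approach, *Signal Processing* 45 (1995) 59–83.

[16] M. Ledoux, M. Talagrand, *Probability in Banach Spaces*, Springer (1991).
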